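# How to Drive Permutation MCMC with One Fixed Sequence, and How Reversibility Affects the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation MCMC (Neal, 2012) expresses each transition of a Markov chain as a measure-preserving map of an extended state, selected by a number $s_i$. Any choice of $s_0, s_1, \ldots$ leaves the target distribution invariant, but a poor choice gives wrong averages. I study the accuracy that a single non-random sequence can guarantee for all chains with a spectral gap, however large their state space. For reversible chains, I construct a sequence whose root mean square error after $n$ steps is $n^{-1/2+o(1)}$, and this exponent is optimal. For general chains, another sequence gives error $O(n^{-1/35})$, but the Monte Carlo rate is unattainable: every sequence has error at least $n^{-31/64-o(1)}$ on some chain. A sequence drawn at random and then frozen is far worse than either construction, guaranteeing at best order $1/\sqrt{\log n}$. Both constructions extend to non-uniform and continuous distributions. They also give guarantees for parallel simulation and for improved importance sampling.

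## 1 Introduction

A Markov chain Monte Carlo (MCMC) simulation appears to need a fresh random number at every step. Neal (2012) and Murray and Elliott (2012) showed that invariance of the target distribution needs none. If the uniform variate that drives a transition is kept as part of the state, the transition becomes a measure-preserving map, and the numbers $s_0, s_1, \ldots$ that select these maps can be anything.

Whether averages over the run then converge is another matter. Neal found by experiment that some non-random sequences work and others fail, and asked when they work and how efficient they can be. The same difficulty arises for variational methods built from such maps. Xu and Campbell (2025) get around it by drawing the sequence at random and storing it.

In this paper, I ask what a sequence can guarantee if it is fixed before the chain is known. The only randomness left is in the initial state. The table shows the worst-case root mean square error after $n$ steps, over chains with a given (small) spectral gap.

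| Driving sequence | Chains | Worst-case error |
|---|---|---|
| Redrawn for every run | all | order $n^{-1/2}$ (standard) |
| Drawn once, then frozen | all | at least order $(\log n)^{-1/2}$ (Theorem 4) |
| Best fixed sequence | all | between $n^{-31/64-o(1)}$ and $O(n^{-1/35})$ (Theorems 3 and 1) |
| Best fixed sequence | reversible | $n^{-1/2+o(1)}$ (Theorem 2) |

Random transitions can therefore be eliminated from reversible MCMC with no loss in the exponent. For non-reversible MCMC they can also be eliminated, but a polynomial loss is unavoidable.

Earlier theory for non-random MCMC concerns the standard method of simulation. Chen, Dick, and Owen (2011) proved consistency, without a rate, for completely uniformly distributed sequences. Dick and Rudolf (2014) proved that a sequence with nearly the Monte Carlo rate exists for each given reversible chain with a gap, but their sequence depends on the chain and is not constructed. As Section 2 shows, with the standard method no single sequence can serve all rapidly mixing chains.

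There are also precedents outside statistics. Veech (1971) gave sequences whose partial products equidistribute in every compact group. For reversible chains, Neal's scheme coincides with the exploration sequences of Koucký (2002). Hoory and Wigderson (1993) constructed sequences that visit every vertex of every consistently labelled expander of a given size, with no claim about how often.

The two constructions use known tools from derandomization. Theorem 1 uses the generator of Impagliazzo, Nisan, and Wigderson (1994), in the form given by Rozenman and Vadhan (2005). Theorem 2 uses the wide replacement walk of Ben-Aroya and Ta-Shma (2008) and Ta-Shma (2017), which Jeronimo, Mittal, Roy, and Wigderson (2022) extended to operators. These results control the endpoints of a collection of walks. A time average requires control of all the states of one trajectory, stopped at any time.

The lower bounds borrow an idea from Hoza, Pyne, and Vadhan (2021), who studied generators for permutation branching programs. They showed that random generators are poor ones, and exploited pieces of a word that nearly determine each other by matching them. For Theorem 3, such matchings must be combined across all scales, within one time-homogeneous chain that has a spectral gap.

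Proofs are in the appendices. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 The error of permutation MCMC for a uniform distribution

Let $T$ be a transition matrix on a finite ordered set $\mathcal X$ that leaves the uniform distribution invariant, and whose entries are multiples of $1/Q$, with $Q\ge 2$. Let $\mathcal U=\{0,\ldots,Q-1\}$.

Draw $QT(x,x')$ edges from $x$ to $x'$. Number the edges leaving each state in order of destination, and those entering it in order of origin, with parallel edges in the same order at both ends. Define $\phi(x,u)=(x',u')$ if edge $u$ out of $x$ is edge $u'$ into $x'$. Neal's transition from $z_i=(x_i,u_i)$ to $z_{i+1}$ applies the permutation $\phi$ and then adds $s_i$ to $u$, modulo $Q$. If $T$ is reversible, $\phi$ is its own inverse.

I will say that $T$ has *gap* $\gamma\in(0,1]$ if, for one ordinary transition $x\to x'$ from equilibrium,

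$$E\,|h(x')-h(x)|^2\ \ge\ 2\gamma\,\mathrm{Var}(h)\qquad\text{for all } h. \tag{1}$$

For a fixed sequence, with $z_0$ drawn uniformly, define the error

$$e_n=\sup\Big\{\Big(E\,\Big|\frac1n\sum_{i=0}^{n-1}f(x_i)\Big|^2\Big)^{1/2}\ :\ Ef=0,\ E|f|^2=1\Big\}. \tag{2}$$

If the $s_i$ were random and were included in the expectation, this would be $O((\gamma n)^{-1/2})$, whether or not $T$ is reversible.

No sequence can beat the exponent $1/2$ on large spaces. Suppose that $M=|\mathcal X|\ge2n$. The number of visits to a given state is an integer with mean $n/M$, so its variance is at least $n/M-(n/M)^2\ge n/(2M)$. Hence

$$e_n\ \ge\ (2n)^{-1/2}. \tag{3}$$

For $Q\ge3$, expander graphs give arbitrarily large reversible chains with a fixed gap, so (3) applies to that class.

The use of permutations is essential. Consider the chain whose state is the list of its last $m$ inputs, where $m$ is the least integer with $Q^m\ge2n$. It reaches equilibrium exactly in $m$ steps. Yet under standard simulation with fixed inputs, all starting states lead to the same trajectory from time $m$ on. The indicator of this trajectory has expectation at most $1/2$ and time average at least $1-m/n$.

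It will help to express (2) using operators. On the Hilbert space $\mathcal H$ of complex functions of $(x,u)$ with mean zero, define the unitary operators

$$\Phi g=g\circ\phi,\qquad (R_sg)(x,u)=g(x,u+s),\qquad U_s=\Phi R_s.$$

For a word $w=w_1\cdots w_m$ whose letters are shifts, let

$$U_w=U_{w_1}\cdots U_{w_m},\qquad S(w)=\sum_{t=0}^{m-1}U_{w_1\cdots w_t}.$$

Then $\sum_{i<n}f(x_i)$ is the value of $S(s_0\cdots s_{n-1})f$ at $z_0$, so $n e_n\le\|S(s_0\cdots s_{n-1})\|$. Note also that

$$S(ww')=S(w)+U_wS(w'). \tag{4}$$

The *bias* of a finite list of words is the norm of the average of their operators $U_w$. Given a list $\mathcal S$ of letters, let $W_0$ consist of these letters together with an equal number of empty words.

**Lemma 1.** *Let $\Phi$ and $R_s$, for $s\in\mathcal S$, be any unitary operators, and let $P$ be an orthogonal projection with $R_sP=PR_s=P$. Suppose that $\|\mathrm{avg}_s R_s-P\|\le1/2$, and that $\|h-\Phi h\|^2\ge2\gamma\|h\|^2$ for all $h$ in the range of $P$. Then $W_0$ has bias at most $1-\gamma/32$.*

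Here we take $\mathcal S=\mathcal U$, and let $P$ average over $u$. The last hypothesis is then (1).

## 3 A sequence that works for every chain

Concatenating all pairs of words from a list reduces its bias, but squares its size. Derandomized squaring concatenates only the pairs that are joined in an expander.

Marcus, Spielman, and Srivastava (2015) proved that for every $k$ and every $d\ge3$ there is a $d$-regular bipartite multigraph with $k$ vertices on each side, whose non-trivial eigenvalues are at most $2\sqrt{d-1}$ in absolute value. Cohen (2016) showed how to find one in polynomial time. Taking $d=1024$ gives a doubly stochastic $k\times k$ matrix $A$ with

$$\|A-J\|\le 1/16,$$

where every entry of $J$ is $1/k$.

Given $W_j$, put a copy of it on each side of such a graph. Let $W_{j+1}$ contain the word $ww'$ for each edge $(w,w')$.

**Theorem 1.** *Let the driving sequence consist of the words of $W_0$, then those of $W_1$, and so on. For every chain with gap $\gamma$, and every $n$,*

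$$e_n\ \le\ C\gamma^{-1}(Q/n)^{1/35}.$$

The sequence depends only on $Q$. The gap affects the constant in the bound, but not the exponent. The proof is in Appendix A.

## 4 Attaining the Monte Carlo rate for reversible chains

When $T$ is reversible, $\Phi^2=I$, so $U_0U_{-s}U_0=U_s^{-1}$. Let $w^-$ be the word obtained by reversing $w$ and replacing each letter $s$ by $0,-s,0$. Then $U_{w^-}=U_w^{-1}$. A run can thus retrace its steps while still performing only ordinary transitions, and I will use this to make it tour a tree.

The edges of the tree come from the following lemma.

**Lemma 2.** *There is an integer $c_0$ with the following property. For each prime $q$ and each list of $Q$ letters, one can construct a list $V$ of at most $Qq^{c_0}$ words, each of length at most $q^{c_0}$, that has bias at most $1/q$ whenever Lemma 1 applies with $\gamma\ge1/q$.*

Fix $c=4c_0+21$, and suppose that $Q\le q^{3c_0+20}$, so that $|V|\le q^{c-1}$. Repeat $V$ cyclically to fill a list $v(\xi)$ indexed by $\xi\in\mathbb F_q^c$, and append $0,0$ to each word. The new list has bias at most $2/q$, and its words have lengths between $2$ and $\ell=q^{c_0}+2$.

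For an integer $r\geq1$, a *seed* is an element $\theta$ of $\Theta=\mathbb F_q^{cr}$, regarded as $r$ blocks of $c$ coordinates. Let $v_k(\theta)$ be $v$ evaluated at block $k$ (mod $r$) of $\theta$. For $t\in\mathbb F_q$, let $\alpha(t)=(t,t^2,\ldots,t^{cr})$.

Let $B_{r^2}(\theta)$ be the empty word, and for $k=r^2,\ldots,1$ define

$$B_{k-1}(\theta)=\prod_{t\in\mathbb F_q}\ v_k(\theta+\alpha(t))\ \ B_k(\theta+\alpha(t))\ \ v_k(\theta+\alpha(t))^-, \tag{5}$$

where the product denotes concatenation. The *tour* with parameters $(q,r)$ is $B_0(0)$. It walks around a $q$-ary tree of depth $r^2$ and ends where it began.

Let $q_m$ be the least prime that is at least $2^m$. The driving sequence consists of the tours with parameters $(q_m,m)$, for all $m\ge\log_2Q$ in turn.

**Theorem 2.** *With this sequence, every reversible chain with gap $\gamma$ satisfies, for all $n\ge3$,*

$$e_n\ \le\ n^{-1/2}\exp\!\big(C(\log n)^{2/3}\log\log n\big)\ +\ n^{-1}\exp\!\big(C\log^3(Q/\gamma)\big).$$

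*For any $\epsilon>0$, using the parameters $(q_m,r)$ with a suitable fixed $r$ gives instead*

$$e_n\ \le\ C_\epsilon\, n^{-1/2+\epsilon}+(Q/\gamma)^{C_\epsilon}\,n^{-1}.$$

The proof is in Appendix B. By (3), the exponent cannot be improved. For the sequences of both Theorems 1 and 2, the first $n$ terms can be computed in time polynomial in $n$ and $Q$.

## 5 Why the Monte Carlo rate is unattainable without reversibility

Retracing steps may look like an artifact of the construction. One might expect a sufficiently clever sequence to reach the same rate for all chains. No such sequence exists.

**Theorem 3.** *There is an absolute constant $\gamma_0>0$ such that, for every $Q\ge2$, every driving sequence, and every $n$, some chain with gap $\gamma_0$ has*

$$e_n\ \ge\ Q^{-1}\,n^{-31/64-o(1)}.$$

*The $o(1)$ term depends only on $n$.*

The chain is built from the first $n$ terms of the sequence, so this is a statement about guarantees that are uniform over chains. With random driving, the same chain has error $O(n^{-1/2})$.

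The aim of the construction is to make visits to a small set of marked states occur in large clumps. A permutation cannot forget what it has read. It can, however, bring a trajectory back to a marked state if the letters read on the way out determine the letters needed on the way in. A segment taken from a random position in a sequence of length $n$ has entropy at most $\log_2n$, and this entropy is spread over about $\log n$ scales of length. At a typical scale, adjacent segments therefore determine each other up to a few bits. This allows a constant fraction of the clumps to be joined in pairs at each scale, and the gains compound to a power of $n$.

The same method shows that imitating random numbers is a poor strategy.

**Theorem 4.** *For almost every sequence drawn independently and uniformly from $\mathcal U$, and all large $n$, some chain with gap $\gamma_0$ has $e_n\ge 1/(CQ\sqrt{\log n})$.*

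Both theorems are proved in Appendices C and D.

## 6 Generalization to non-uniform and continuous distributions

Neal's general constructions use real values of $u$ and $s_i$, with addition modulo one. The extended space is then a product $Z_0\times[0,1)$, with $u$ uniform and independent of the rest, and $\phi$ is an invertible measure-preserving map. I will say that $\phi$ has gap $\gamma$ if $\|h\circ\phi-h\|^2\ge2\gamma\,\mathrm{Var}(h)$ for all $h$ that do not depend on $u$.

For a discrete chain with reversal $\widetilde T$, Neal's equations (22) to (24), with $y$ rescaled to $[0,1)$, give

$$\phi(x,y,u)=\Big(x',\ \frac{u-F(x,x')}{T(x,x')},\ \widetilde F(x',x)+\widetilde T(x',x)\,y\Big). \tag{6}$$

Here $F(x,x')=\sum_{x''<x'}T(x,x'')$, the sum $\widetilde F$ is defined likewise, and $x'$ is the state with $0\le u-F(x,x')<T(x,x')$. When $u$ is uniform, the new $y$ is uniform and independent of $(x,y,x')$, so $\phi$ inherits the gap of $T$.

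For a chain on an interval, his equations (38) and (39) give $\phi(x,u)=(x',\widetilde F(x',x))$, where $F(x,x')=u$ and $F$ and $\widetilde F$ are the transition distribution functions. This map also has the gap of $T$. In both cases, $\phi$ is its own inverse if $T$ is reversible.

Finitely many real shifts cannot average out arbitrarily fine structure in $u$, so I add a regularity condition. Call a function $f$ with $\|f\|\le1$ *$L$-stable*, for $L\ge2$, if for every word $w$ and every $\delta\in(0,1)$,

$$\|R_\delta U_wf-U_wf\|\ \le\ L^{|w|+1}\sqrt\delta. \tag{7}$$

This allows a perturbation of $u_0$ to grow exponentially with time. For the map (6), if all positive transition probabilities are at least $p$, then every function of $x$ bounded by one is $(4/p)$-stable. For a chain on a compact interval with a positive Lipschitz transition density, every Lipschitz function bounded by one is $L$-stable for some $L$.

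**Theorem 5.** *There are two fixed computable sequences in $[0,1)$ with the following properties. Suppose that $\phi$ has gap $\gamma$, that $f$ is $L$-stable, and that $z_0$ is drawn from the invariant distribution. Consider the root mean square error of the average of $f$ over $n\ge3$ steps.*

*(a) With the first sequence, if $\phi$ is its own inverse, this error is at most*

$$n^{-1/2}\exp\!\big(C(\log n)^{2/3}\log\log n\big)+C_{\gamma,L}\,n^{-1}.$$

*(b) With the second sequence, for any $\phi$, it is at most $C_{\gamma,L}\,n^{-1/53}$.*

These sequences depend on nothing about the problem. Part (a) covers, for example, random-scan Gibbs sampling for every finite Ising model, implemented by (6). The theorem and the two claims about stability are proved in Appendix E.

## 7 Application to parallel simulation and importance sampling

We can seldom draw $z_0$ from the invariant distribution. If it has density $\rho$ relative to that distribution, the Cauchy–Schwarz inequality bounds the mean absolute error by $\|\rho\|_2$ times the bounds above.

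For bounded $f$ (stable, in the setting of Section 6), the averages also converge for almost every starting state. Chebyshev's inequality and the Borel–Cantelli lemma give convergence along $n=k^{60}$, and boundedness fills in the other values of $n$. On a finite space, they converge from every starting state.

Neal asked whether parallel chains that share one stream behave as independent chains do. With a fixed sequence, chains with independent initial states are exactly independent. Averaging $K$ of them started in equilibrium therefore divides the error by $\sqrt K$.

Neal also proposed improving an importance sampling distribution $\rho$ by drawing a state from it at a uniformly chosen time $k<n$, and running the maps until time $n-1$. In the setting of Section 2, the resulting density at $z_{n-1}$ is $n^{-1}\sum_k\rho(x_k)$. The map from $z_0$ to $z_{n-1}$ is a permutation, so by (2) the $\chi^2$ divergence of this distribution from the target is at most $e_n^2$ times that of $\rho$. For reversible chains, Theorem 2 makes this factor $n^{-1+o(1)}$, with a sequence that needs no tuning.

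## 8 What randomness is still needed for

Some randomness must remain in the initial state. From a given start, a deterministic run visits at most $n$ states, and $f$ may be their indicator. The factor $\|\rho\|_2$ in Section 7 reflects this, and it is large for a point start in a large space. The results show that when the initial distribution is good enough, the transitions of a reversible chain need no randomness at all.

Several questions remain. For general chains, I have shown only that the best exponent lies between $1/35$ and $31/64$, and I do not expect either bound to be sharp. The dependence on $\gamma$ in Theorem 2 is much worse than that of random driving, and the constants make these sequences unsuitable for practical use as they stand. The lower bounds are proved only for the finite construction of Section 2. Finally, I have not characterized all the sequences that work, nor analysed the constant sequences in Neal's experiments.

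## Appendix A: Proof of the bound for general chains

**Proof of Lemma 1.** Write $g=h+e$ with $h=Pg$. Let $\bar R=\mathrm{avg}_sR_s$, $a=\|\Phi^{-1}g-\bar Rg\|$, and $D=\mathrm{avg}_s\|g-U_sg\|^2$. Since $\bar Rg=h+\bar Re$, with $\bar Re$ orthogonal to $h$ and $\|\bar Re\|\le\|e\|/2$,

$$D=\mathrm{avg}_s\|\Phi^{-1}g-R_sg\|^2=a^2+\|g\|^2-\|\bar Rg\|^2\ \ge\ a^2+\tfrac34\|e\|^2.$$

Also $\|\Phi^{-1}h-h\|\le a+\frac32\|e\|\le2\sqrt D$, by the Cauchy–Schwarz inequality. Hence $\|h\|^2\le2D/\gamma$ and $\|e\|^2\le4D/3$, which give $D\ge\gamma\|g\|^2/4$. It follows that

$$\big\|\mathrm{avg}_s\tfrac12(g+U_sg)\big\|^2\ \le\ \|g\|^2-D/4\ \le\ (1-\gamma/16)\|g\|^2.\qquad\square$$

**The bias of $W_j$.** Suppose $A$ is doubly stochastic and $\|A-J\|\le\lambda\le1$. The matrices $J$ and $A-J$ act on orthogonal subspaces, so $A=(1-\lambda)J+\lambda A'$ with $\|A'\|\le1$. For vectors $g_w$ and $h_w$ in $\mathcal H$, the average over edges $(w,w')$ therefore satisfies

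$$\big|\mathrm{avg}\,\langle h_w,g_{w'}\rangle\big|\ \le\ (1-\lambda)\,\|\mathrm{avg}\,h_w\|\,\|\mathrm{avg}\,g_w\|+\lambda\ \mathrm{rms}\|h_w\|\ \mathrm{rms}\|g_w\|, \tag{8}$$

where rms denotes the root mean square over the list. Taking $h_w=U_w^*h$ and $g_w=U_wg$ shows that squaring a list of bias $\beta$ gives a list of bias at most $(1-\lambda)\beta^2+\lambda$.

Let $\beta_j$ be the bias of $W_j$, where $\lambda=1/16$. While $\beta_j\ge1/2$, we have $1-\beta_{j+1}\ge1.4\,(1-\beta_j)$. Once the bias is at most $1/2$, three more steps bring it below $1/8$, where it stays. By Lemma 1,

$$\beta_j\le1/8\quad\text{for all } j\ge j_0=\lceil\log_{1.4}(32/\gamma)\rceil+3. \tag{9}$$

**Proof of Theorem 1.** Fix a unit vector $g$. Let $\sigma_j=\mathrm{rms}\,\|S(w)g\|$ and $\tau_j=\|\mathrm{avg}\,S(w)g\|$, both taken over $w\in W_j$. Each is at most $2^j$.

Let $j\ge j_0$, and use (4). Applying (8) with $g_w=S(w)g$, first for $h_w=U_w^*S(w)g$ and then for $h_w=U_w^*h$ with $h$ a unit vector, gives

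$$\sigma_{j+1}^2\le\tfrac{17}{8}\sigma_j^2+2\sigma_j\tau_j,\qquad \tau_{j+1}\le\tfrac98\tau_j+\tfrac1{16}\sigma_j.$$

The first inequality implies $\sigma_{j+1}\le1.46\,\sigma_j+0.69\,\tau_j$. Hence $\sigma_{j+1}+2\tau_{j+1}\le1.6\,(\sigma_j+2\tau_j)$, and for every $j\geq0$,

$$\sigma_j\ \le\ 3\,(1.25)^{j_0}(1.6)^j\ \le\ C\gamma^{-1}(1.6)^j. \tag{10}$$

The list $W_j$ has $2Q\,2^{10j}$ words. Their mean length is $2^{j-1}$, because the graphs are regular, so their total length is $Q\,2^{11j}$. If the first $n$ letters end within $W_j$, with $j\ge1$, then $Q\,2^{11(j-1)}\le n\le2Q\,2^{11j}$. By (4) and (10),

$$\frac1n\,\|S(s_0\cdots s_{n-1})g\|\ \le\ \frac1n\Big(2^j+\sum_{i\le j}|W_i|\,\sigma_i\Big)\ \le\ C\gamma^{-1}(0.8)^j.$$

The theorem follows because $0.8<2^{-11/35}$. For $n\le Q$ it is trivial, since $e_n\le1$. $\square$

## Appendix B: Proof of the bound for reversible chains

**Proof of Lemma 2.** Start with $W_{j_0}$, where $j_0$ is given by (9) with $\gamma=1/q$. Its size is $Qq^{O(1)}$, its words have length $q^{O(1)}$, and its bias is at most $1/8$.

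If a list has bias at most $\frac12 4^{-m}$, square it using the matrix $A^{m+1}$, for which $\lambda=16^{-m-1}$. The result has bias at most $\frac12 4^{-2m}$, and is larger by a factor of $1024^{m+1}$. Do this for $m=1,2,4,\ldots$ until the bound on the bias falls to $1/q$. In all, the size grows by a factor $q^{O(1)}$ and the lengths by a factor $O(\log q)$. $\square$

**A product of $r$ steps.** Assume $\gamma\ge1/q$. Consider functions $G:\Theta\to\mathcal H$, with the root mean square norm. Define

$$(\Pi_kG)(\theta)=U_{v_k(\theta)}G(\theta),\qquad (XG)(\theta)=\mathrm{avg}_t\,G(\theta+\alpha(t)),$$

and let $J$ now denote averaging over all of $\Theta$. Put $\lambda=cr/\sqrt q$. I claim that for every $k$,

$$\|X\Pi_{k+1}\,X\Pi_{k+2}\cdots X\Pi_{k+r}\|\ \le\ 2r^2\lambda^{r-1}. \tag{11}$$

This is trivial if $\lambda\ge1$, so suppose $\lambda<1$. Weil's bound states that a polynomial $p$ over $\mathbb F_q$ of degree $d$, with $1\le d<q$, satisfies $|\sum_te^{2\pi ip(t)/q}|\le(d-1)\sqrt q$. The characters of $\Theta$ diagonalize $X$, so $X=J+X_0$ with $\|X_0\|\le\lambda$.

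Let $\bar V$ be the average of the operators $U_{v(\xi)}$, so that $\|\bar V\|\le2/q\le\lambda$. If $0\le j-i<r$, and $Y_{i+1},\ldots,Y_j$ are translations of $\Theta$, then

$$J\,\Pi_i\,Y_{i+1}\Pi_{i+1}\cdots Y_j\Pi_j\,J=\bar V^{\,j-i+1}J. \tag{12}$$

The reason is that the factors read different blocks of a uniform seed, and these blocks remain independent and uniform after fixed translations. Both $X$ and $J$ are averages of translations, so (12) also holds when each $Y$ is $X$ or $J$. By subtraction, the left side vanishes when $j>i$ and each $Y$ is $X_0$.

Now expand each $X$ in (11) as $J+X_0$. By the last remark, a term vanishes unless its $J$'s occupy consecutive positions. There are at most $2r^2$ such terms. One with no $J$ has norm at most $\lambda^r$. One with $m\ge1$ of them has norm at most $\lambda^{r-m}\|\bar V\|^{m-1}\le\lambda^{r-1}$. This proves (11).

A product of $m\le r^2$ consecutive factors $X\Pi_k$ contains $\lfloor m/r\rfloor$ such groups, and $(r-1)\lfloor m/r\rfloor\ge m-2r$. Its norm is therefore at most

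$$(cr)^{3r^2}\,q^{\,r-m/2}. \tag{13}$$

**Prefixes of a tour.** Fix a unit vector $g$, and let $G_k(\theta)=S(B_k(\theta))g$. Each factor in (5), and each $B_k(\theta)$, has operator $I$. So (4) gives

$$G_{k-1}=qX(\Pi_kG_k+E_k),$$

where $E_k$ collects the contributions of $v_k$ and $v_k^-$, and $\|E_k\|\le4\ell$. Since $G_{r^2}=0$,

$$G_k=\sum_{i=k+1}^{r^2}q^{\,i-k}\,(X\Pi_{k+1}\cdots X\Pi_{i-1})\,XE_i.$$

By (13), $\|G_k\|\le4\ell r^2(cr)^{3r^2}q^{\,r^2/2+r+1}$. The value of $G_k$ at any one seed has norm at most $|\Theta|^{1/2}=q^{cr/2}$ times this.

A prefix of the tour consists of at most $qr^2$ complete words $B_k(\theta)$ and at most $4qr^2\ell$ other letters. Hence every prefix $w$ satisfies

$$\|S(w)\|\ \le\ (Cr)^{3r^2}\,q^{\,r^2/2+Cr}. \tag{14}$$

The length of the whole tour is between $q^{r^2}$ and $q^{r^2+C}$.

**Proof of Theorem 2.** Recall that $2^m\le q_m\le2^{m+1}$, and let $m_1=\lceil\log_2(Q/\gamma)\rceil$. Bound the contribution of the tours with $m\le m_1$ by their total length, and use (14) for the later ones.

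If $r=m$, the early tours have total length at most $\exp(C\log^3(Q/\gamma))$. If the first $n$ letters end in tour $m>m_1$, then $n\ge2^{(m-1)^3}$. The later tours then contribute at most

$$2^{\,m^3/2+O(m^2\log m)}\ \le\ n^{1/2}\exp\!\big(C(\log n)^{2/3}\log\log n\big).$$

If $r$ is fixed, the early tours have total length at most $(Q/\gamma)^{C_r}$, and $n\ge2^{(m-1)r^2}$. The later tours contribute at most $C_r\,2^{m(r^2/2+Cr)}\le C_r'\,n^{1/2+C/r}$. Take $r\geq C/\epsilon$. $\square$

## Appendix C: Proof that a sparse labelled graph extends to a chain with a gap

Given the driving sequence, define $a_0=a_1=0$ and $a_{i+2}=a_i+s_i \pmod Q$.

Consider a finite directed graph $G$ with edges labelled by $\mathcal U$, in which $\kappa\ge1$ vertices are marked. Call $G$ *sparse* if both of the following hold:

1) Each vertex has at most one outgoing and at most one incoming edge with each label.

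2) Ignoring directions, $G$ is a forest together with a set of vertex-disjoint edges.

A *visit* is a pair $(i,v)$ with $0\le i<n$ and $v$ marked. A *clump* is a set of visits at distinct times in which any two successive visits, $(i,v)$ and $(i',v')$, are joined by a path in $G$ from $v$ to $v'$ that spells $a_{i+1}\cdots a_{i'}$.

**Lemma 3.** *There is an absolute constant $\gamma_0>0$ such that, for any sparse $G$ and any disjoint clumps $\Gamma_1,\Gamma_2,\ldots$, some chain with gap $\gamma_0$ has*

$$e_n^2\ \ge\ \frac{\sum_j|\Gamma_j|^2}{2Q^2\kappa\,n^2}.$$

**Proof.** I first extend the labels of $G$ to permutations of a larger set. There are arbitrarily large expanders generated by two permutations. Using each of these for about half of the labels, we obtain a large set $\mathcal Y$ with one permutation for each label, such that at least $\eta Q\min(|D|,|\mathcal Y\setminus D|)$ edges leave any $D\subset\mathcal Y$. Here $\eta>0$ is an absolute constant.

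The edges of $G$ with label $a$ divide its vertices into cycles and paths, where a path may be a single vertex. Splice each path into the middle of an edge of $\mathcal Y$ with label $a$. Choose these edges, over all paths and labels, to have distinct heads. We obtain permutations $\psi_a$ of the set $\mathcal V$ formed from $\mathcal Y$ and the vertices of $G$.

Let $D\subset\mathcal V$ have size at most $|\mathcal V|/2$. Let its two parts be $D_{\mathcal Y}$ and $D_G$, and let $\partial$ be the number of edges leaving it. We may assume $|\mathcal Y|\ge3|G|$, so that $|D_{\mathcal Y}|\le\frac23|\mathcal Y|$. Each original edge that left $D_{\mathcal Y}$ is now a path containing an edge that leaves $D$. Hence

$$\partial\ \ge\ \eta Q\,|D_{\mathcal Y}|/2.$$

Of the $Q|D_G|$ edges out of $D_G$, at most $\frac32|D_G|$ end in $D_G$, by sparseness. At most $|D_{\mathcal Y}|$ end in $D_{\mathcal Y}$, because the heads are distinct. Hence

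$$\partial\ \ge\ Q|D_G|/4-|D_{\mathcal Y}|.$$

Together these give $\partial\ge Q|D|/C$. By Cheeger's inequality, applied to its additive symmetrization, the walk $v\to\psi_a(v)$ with $a$ uniform has an absolute gap $\gamma_1$.

Now let $\mathcal X=\mathcal U\times\mathcal V$, ordered lexicographically. Let $T$ move from $(a,v)$ to $(a',\psi_{a'}(v))$, with $a'$ uniform. To find its gap, write a mean-zero function as $h=\bar h+e$, where $\bar h(v)$ is its average over $a$. The left side of (1) is

$$\Delta=\|e\|^2+E\,|h(a',\psi_{a'}(v))-\bar h(v)|^2.$$

Thus $2\gamma_1\|\bar h\|^2\le E\,|\bar h(\psi_{a'}(v))-\bar h(v)|^2\le2\Delta$, and $\|e\|^2\le\Delta$. So $T$ has gap $\gamma_0=\gamma_1/4$.

With this ordering, the edge from $(a,v)$ to $(a',\psi_{a'}(v))$ has number $a'$ at its origin and number $a$ at its destination. Suppose that $x_0=(0,v_0)$ and $u_0=0$, an event of probability $Q^{-2}$. By induction,

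$$x_i=(a_i,v_i),\qquad u_i=a_{i+1},\qquad v_i=\psi_{a_i}(v_{i-1}).$$

As $v_0$ ranges over $\mathcal V$, each visit lies on exactly one of these trajectories, and each clump lies on a single trajectory.

Let $f$ be the indicator that $v$ is marked, and let $N=\sum_{i<n}f(x_i)$. Then

$$EN^2\ge\frac{\sum_j|\Gamma_j|^2}{Q^2|\mathcal V|},\qquad EN=\frac{n\kappa}{|\mathcal V|},\qquad \mathrm{Var}(f)\le\frac{\kappa}{|\mathcal V|}.$$

If $\mathcal Y$ is large enough, $(EN)^2$ is at most half of the lower bound on $EN^2$. The lemma follows. $\square$

## Appendix D: Proof of the lower bounds

**Proof of Theorem 4.** Let $\ell=\lceil4\log_2n\rceil$. The letters $a_2,a_3,\ldots$ are independent and uniform. Segments of length $\ell$ at two different positions therefore agree with probability $Q^{-\ell}\le n^{-4}$, even if they overlap. By the Borel–Cantelli lemma, for all large $n$ the segments of length $\ell$ in $a_2\cdots a_{n-1}$ are all different.

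Let $G$ have one marked vertex, $o$. For each segment of length $2\ell+1$, add a closed path from $o$ that spells it. Merge common beginnings within the first $\ell$ edges of these paths, and common endings within the last $\ell$. The result is two trees joined at $o$, whose leaves are matched by the middle edges, so $G$ is sparse.

The visits $(i,o)$ with $1\le i<n$ form $2\ell+1$ clumps, one for each residue of $i$ modulo $2\ell+1$. Their squared sizes sum to at least $(n-1)^2/(2\ell+1)$. Apply Lemma 3. $\square$

**Proof of Theorem 3.** We may assume that $n$ is large. Let $\ell_0=1$ and $\ell_{j+1}=4\ell_j+1$, and let $K=\lfloor\frac12\log_2n-\log_2\log_2n\rfloor$. Then $\ell_K\le(n-1)/(2K)$.

Read $a_1\cdots a_{n-1}$ cyclically. Let $\nu_j$ be the distribution of the segment of length $\ell_j$ that starts at a uniformly random position, and let $H_j$ be its entropy in bits. Note that $0\le H_j\le\log_2n$. Write a word of length $\ell_{j+1}$ as

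$$w=w'\,p\,b\,p'\,w'',$$

where $b$ is one letter and the other four pieces have length $\ell_j$. Under $\nu_{j+1}$, each of these four pieces has distribution $\nu_j$.

*Step 1: Choosing words that can be matched.* I claim that there is a set $\mathcal M_j$ of words of length $\ell_{j+1}$, no two having the same $p$ and no two having the same $p'$, such that

$$\nu_{j+1}(\mathcal M_j)\ \ge\ 2^{-2(H_{j+1}-H_j)}. \tag{15}$$

Give each word in the support of $\nu_{j+1}$ an independent exponential variable with rate $\nu_{j+1}(w)$. Select $w$ if its variable is the least among all words that share its $p$ or its $p'$. The selected words have the required distinctness.

Put $x=\nu_j(p)/\nu_{j+1}(w)$ and $y=\nu_j(p')/\nu_{j+1}(w)$, both of which are at least one. Then $w$ is selected with probability at least $1/(x+y-1)\ge1/(xy)$. Under $\nu_{j+1}$, both $\log_2x$ and $\log_2y$ have mean $H_{j+1}-H_j$. By Jensen's inequality, the expected mass of the selected words is at least the right side of (15), so some outcome attains it.

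Summing (15), and using convexity again,

$$m:=\sum_{j<K}\nu_{j+1}(\mathcal M_j)\ \ge\ K\,2^{-2(\log_2n)/K}\ =\ \big(\tfrac1{32}-o(1)\big)\log_2n. \tag{16}$$

*Step 2: Building the graph.* I define sparse graphs $G_j$ with $2^j$ marked vertices. The vertices of $G_j$ lie in layers $0,\ldots,\ell_j$, and each edge goes from one layer to the next. The graph $G_0$ is a single marked vertex in layer 0.

Given a word $w$ of length $\ell_j$, keep only the edges into layer $t$ that have label $w_t$, for each $t$. What remains is a collection of disjoint paths, possibly single vertices. Call those that contain a marked vertex the *runs* of $w$.

Each marked vertex has a *score* under $w$, which is zero in $G_0$. The score of a run is the highest score of a marked vertex on it.

To form $G_{j+1}$, write $\ell=\ell_j$. Place a left copy of $G_j$ on layers $0,\ldots,\ell$, and a right copy on layers $3\ell+1,\ldots,4\ell+1$. The score of a marked vertex under $w$ is its score under $w'$ if it is on the left, or under $w''$ if it is on the right, plus one if $w\in\mathcal M_j$.

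For each $w\in\mathcal M_j$, rank the runs of $w'$ in the left copy in order of decreasing score, and do the same for the runs of $w''$ in the right copy. Join each pair of runs of equal rank, as follows:

1) Suppose the left run ends at vertex $v$ in layer $t$. Extend it to layer $2\ell$ through new vertices named $[v,\,w_{t+1}\cdots w_i]$, for $t<i\le2\ell$, using edges labelled by $w_{t+1},\ldots,w_{2\ell}$. New vertices with the same name are identified, as are the edges leading to them.

2) In the same way, extend the right run backwards to layer $2\ell+1$, through a separate family of new vertices.

3) Connect the two ends by an edge labelled $b$, which I call a *bridge*.

The graph $G_{j+1}$ is sparse. In (1), the vertex $v$ had no outgoing edge labelled $w_{t+1}$, since the run ended there, and the new vertices form trees hanging from old vertices. The name of the end vertex in layer $2\ell$ determines $v$ and $p$. The piece $p$ determines $w$, and then $v$ determines the run. So different bridges start at different new vertices, and by the same argument with $p'$, they end at different new vertices. The condition on labels is therefore preserved. The bridges from all levels are vertex-disjoint, and removing them leaves a forest.

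*Step 3: Counting runs.* I claim that for every word $w$ of length $\ell_j$ and every integer $k$,

$$\text{at most } 2^{\,j-k} \text{ runs of } w \text{ in } G_j \text{ have score at least } k. \tag{17}$$

This is clear for $j=0$. Assume it for $j$, and consider a run of $w$ in $G_{j+1}$ with score at least $k$. Note that each run of $w'$ on the left, or of $w''$ on the right, lies within a single run of $w$.

If $w\notin\mathcal M_j$, our run contains a run of one of the copies with score at least $k$. There are at most $2\cdot2^{j-k}$ of those.

If $w\in\mathcal M_j$, it contains a run of one of the copies with score at least $k-1$, whose rank is therefore at most $2^{j-k+1}$. Runs of equal rank have been joined, so there are at most $2^{j+1-k}$ possibilities. This proves (17).

*Step 4: Finding the clumps.* Fix a marked vertex of $G_K$, and draw $w$ from $\nu_K$. The score of the vertex is a sum of $K$ indicators, one for each level $j<K$, of the event that a particular subword of $w$ lies in $\mathcal M_j$. That subword has distribution $\nu_{j+1}$, so the mean score is $m$. Put $k=\lfloor m\rfloor-1$. The score never exceeds $K$, so it is at least $k$ with probability at least $1/K$.

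Discard the starting positions at which the segment wraps around, which form a fraction of at most $1/(2K)$. There remain at least $(n-1)2^K/(2K)$ pairs of a position and a marked vertex for which the score is at least $k$.

For the segment $a_{i+1}\cdots a_{i+\ell_K}$, associate a marked vertex $v$ in layer $t$ with the visit $(i+t,v)$. Different pairs give different visits, and the visits on one run form a clump. By (17), the pairs just counted lie in at most $(n-1)2^{K-k}$ disjoint clumps. By the Cauchy–Schwarz inequality,

$$\sum_j|\Gamma_j|^2\ \ge\ (n-1)\,2^{K+k}/(4K^2).$$

Lemma 3, with $\kappa=2^K$, and (16) now give

$$e_n^2\ \ge\ \frac{(n-1)\,2^k}{8Q^2K^2n^2}\ \ge\ Q^{-2}\,n^{-31/32-o(1)}.\qquad\square$$

## Appendix E: Proof of the bounds for real-valued shifts

**A finite list of shifts.** For an integer $b\geq1$, let $\mathcal S_b$ list the numbers $j/p$ (mod 1), where $p$ is one of the first $4b$ primes and $0\le j<64b^2$. It has $256b^3$ entries, and each such $p$ is at most $16b^2$.

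An integer $k$ with $0<|k|\le2^b$ is divisible by at most a quarter of these primes. For each of the others, the average of $e^{2\pi ikj/p}$ over $j$ has modulus at most $p/(64b^2)\le1/4$. Hence

$$\big|\mathrm{avg}_{s\in\mathcal S_b}\,e^{2\pi iks}\big|\le1/2\qquad\text{for }0<|k|\le2^b. \tag{18}$$

**Removing high frequencies.** Expand functions in Fourier series in $u$, so that $R_s$ multiplies component $k$ by $e^{2\pi iks}$. Let $\widetilde R_s$ do the same when $|k|\le2^b$, but multiply all other components by $e^{2\pi is}$. Put $\widetilde U_s=\Phi\widetilde R_s$.

These operators are unitary, with $\widetilde R_0=I$ and $\widetilde R_s\widetilde R_{-s}=I$. By (18), they satisfy the hypotheses of Lemma 1 with $\mathcal S=\mathcal S_b$. The arguments of Appendices A and B used nothing else, apart from $\Phi^2=I$ in Appendix B. So (10) and (14) hold for the $\widetilde U_s$.

Subtracting its mean, we may assume that $f\in\mathcal H$. When $|k|>2^b$, the average of $|e^{2\pi ik\delta}-1|^2$ over $0<\delta<2^{-b}$ is at least one. So (7) implies that the part of $U_wf$ with $|k|>2^b$ has norm at most $L^{|w|+1}2^{-b/2}$. Replacing one factor at a time gives

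$$\|U_wf-\widetilde U_wf\|\ \le\ 2|w|\,L^{|w|}\,2^{-b/2}. \tag{19}$$

**Proof of Theorem 5(a).** For $m=1,2,\ldots$, use the tour with parameters $(q,r)=(q_m,m)$, built from the letters $\mathcal S_b$ with $b=q^{c_0+4}$. There are at most $q^{3c_0+20}$ letters, as Section 4 requires.

Completed excursions cancel for both $U$ and $\widetilde U$. For both families, therefore, a prefix of the tour has the same operator as one word of length at most $(r^2+3)\ell$, which is at most $q^{c_0+3}$ for large $m$. Once $m$ is large in terms of $L$, (19) bounds the difference at each step by $2^{-b/4}$.

The tour has length $2^{O(m^3)}$, while $b\ge2^m$, so these differences sum to at most one. Thus, for all $m$ beyond a point that depends only on $\gamma$ and $L$, the norm $\|S(w)f\|$ of any prefix exceeds the bound (14) by at most one. The proof of Theorem 2 now gives the result. $\square$

**Proof of Theorem 5(b).** For $j=0,1,\ldots$, use the words of the list $W_j$ built from $\mathcal S_b$ with $b=4^j$. There are $2^{16j+9}$ of them, with total length $2^{17j+8}$. Each has length at most $2^j$. By (10) and (19), the average of $\|S(w)f\|$ over this list is at most

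$$C\gamma^{-1}(1.6)^j+2\cdot4^jL^{2^j}2^{-4^j/2}\ \le\ C_{\gamma,L}\,(1.6)^j.$$

As in Appendix A, the error during stage $j$ is at most $C_{\gamma,L}(0.8)^j$. The result follows because $n\le2^{17j+9}$ and $0.8<2^{-17/53}$. $\square$

**Stability of the examples.** For the map (6), run two copies from initial states that differ by $\delta$ in $u$, with the first copy in equilibrium. Suppose that at time $i$ they have the same $x$, and that their values of $y$, and their values of $u$ (on the circle), differ by at most $\delta p^{-i}$.

The circle is divided into at most $1/p$ intervals, one for each successor of $x$. Unless the first copy has $u$ within $\delta p^{-i}$ of an endpoint, both copies use the same interval, and by (6) the same statement holds at time $i+1$. The exceptional event has probability at most $2\delta p^{-i-1}$.

The copies therefore have different values of $x$ at time $m$ with probability at most $2m\delta p^{-m}$. For $|f|\le1$, the square of the left side of (7) is at most $8m\delta p^{-m}\le(4/p)^{2m+2}\delta$, as required.

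For a positive Lipschitz transition density on a compact interval, $\phi$ is Lipschitz on $\mathcal X\times[0,1)$. The same argument applies, with distances growing by at most a constant factor at each step and with $u=0$ as the only endpoint. Outside the exceptional event, the Lipschitz bound on $f$ controls the difference. $\square$
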